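# Environment-Independent Synthesis of Single-Agent Knowledge-Based Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A knowledge-based program is meant to be written once and used in many environments. Algorithms for synthesis from knowledge-based specifications, however, take one environment as input and return a protocol for that environment. We study synthesis when the environment is described only by an assumption in the logic of knowledge and linear time, so that its states and observations are left open. We consider one agent with synchronous perfect recall, finitely branching environments, and formulae in which knowledge is applied to statements about the present and the past. We show that if each finite environment satisfying the assumption has some protocol realizing the specification, then a single finite knowledge-based program realizes it in all environments satisfying the assumption. Whether this is the case is decidable in fourfold exponential time. One can also compute either the program or a finite environment in which no protocol succeeds. If knowledge may be applied to statements about the future, the first result fails, and realizability in all environments becomes undecidable.

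## 1 Introduction

The automata-theoretic approach to synthesis treats a reactive program as a strategy in a game against its environment [BL69, PR89]. When part of the environment is hidden, requirements are often best stated in terms of what the program knows. Van der Meyden and Vardi [MV98] showed that synthesis remains possible for such requirements. Given a finite environment for one agent and a formula of the logic of knowledge and time, their algorithm finds a finite-state protocol realizing the formula, if there is one.

One reason they give for working at the level of knowledge is that designs made there are easier to move between settings. The rule "retransmit until you know that the message has arrived" makes sense whether the knowledge comes from an acknowledgement, from a timeout, or from a sensor that the designer never considered. Knowledge-based programs [FHMV97] formalize such rules. They have been found by hand for sequence transmission [HZ92], simultaneous agreement [DM90] and motion planning [BLMS97].

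The algorithm of [MV98] does not produce designs of this kind, since its output is tied to the observations of the environment it was given. The environment is also part of the input in later work on distributed and hierarchical systems [MW05, MM18], on Safraless procedures [BDF14], on implementing a given knowledge-based program [HM13], and on knowledge-based programs as plans [LZ13].

Our aim is to synthesize the knowledge-based program itself. The input consists of two formulae, an *assumption* α about the environment and a *guarantee* γ. This raises two questions. If every environment satisfying α admits its own protocol for γ, must one knowledge-based program serve them all? And can we decide whether such a program exists? We answer both questions affirmatively for a single agent in finitely branching environments, when knowledge is applied to formulae about the present and the past. Outside the knowledge operators, α and γ may use all of linear temporal logic. For this class of problems, then, knowledge-based programming is a complete design method, and it can be automated.

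The difficulty is that the environments have no common bound on their size and no common set of observations. The tests that the program needs may not occur in α or γ. One can set up a game in which an opponent reveals the tree of histories that the agent considers possible. But this tree has unbounded width, and the winning condition, which quantifies over its infinite branches, is not Borel in general.

Our main tool is a finite-state machine that watches such a tree through finitely many knowledge tests and summarizes it by a graph of bounded width. Provided that all branches of the tree satisfy α, the graph introduces no violation of α, and it contains a violation of γ if the tree does. The construction borrows the resets of Miyano and Hayashi [MH84] and the ordering by seniority of Safra [Saf88]. Those constructions rely on the fact that runs meeting in the same state have the same futures. This fails here, and we use arguments in the style of the finite injury method instead.

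There are other approaches to synthesis for a class of environments. Synthesis under environment specifications [ADMR19] and generalized planning [BDGR17] seek one strategy for many environments, all of which present the same set of observations. Finkbeiner, Metzger and Moses [FMM22] come closest in spirit. They derive from a temporal specification assumptions saying that certain information will reach a component, and leave its encoding open. Bickford et al. [BCHP09] extract knowledge-based programs from proofs developed in a proof assistant. To our knowledge, neither of the two questions above has been answered before.

Section 2 gives the definitions and states the main theorem. Section 3 constructs the summaries. Section 4 uses them to characterize the existence of a program by a finite game, and Section 5 derives the algorithm. Section 6 discusses fixed environments and common knowledge, and shows that the theorem does not extend to knowledge of the future. Section 7 lists open problems.

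## 2 Definitions

Fix a finite set $Prop$ of propositions and a finite nonempty set $ACT$ of actions. An *environment* is a tuple $E=\langle S,I,\tau,O,\pi\rangle$, where

1. $S$ is a set of states and $I\subseteq S$ is a finite nonempty set of initial states;
2. $\tau(s,a)\subseteq S$ is a finite nonempty set of successors, for each $s\in S$ and $a\in ACT$;
3. $O$ maps states to observations, which may be drawn from any set;
4. $\pi(s)\subseteq Prop$ is the set of propositions true at $s$.

Thus all environments are finitely branching. We call $E$ *finite* if $S$ is finite. Finite environments are the single-agent environments of [MV98], with the environment's own protocol absorbed into τ.

A *run* is a sequence $s_0a_1s_1a_2\ldots$ with $s_0\in I$ and $s_{t+1}\in\tau(s_t,a_{t+1})$. A *history* is a prefix $s_0a_1\ldots s_t$ of a run, and its *view* is $O(s_0)a_1O(s_1)\ldots a_tO(s_t)$. A state is *possible* at a view if it ends some history with that view. A *protocol* maps views to actions. A run *follows* the protocol if each $a_{t+1}$ is the action assigned to the view at time $t$.

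*Past formulae* are given by

$$\beta ::= p \mid \mathrm{did}(a)\mid \neg\beta\mid\beta\wedge\beta\mid\ominus\beta\mid\beta\,\mathcal S\,\beta\mid K\beta$$

and are evaluated at histories. The formula $\mathrm{did}(a)$ holds if the last action was $a$. The operators ⊖ ("previously") and $\mathcal S$ ("since") have their usual meaning. Both $\mathrm{did}(a)$ and $\ominus\beta$ are false at time 0. The formula $K\beta$ holds if β holds at all histories with the same view, and $\hat K$ abbreviates $\neg K\neg$. If a history follows a protocol, so does every history with the same view. Hence $K$ agrees with knowledge in the system generated by the protocol, which is the semantics of [MV98].

A *specification* is built from past formulae by Boolean connectives, $\bigcirc$ and $\mathcal U$, with $\Diamond$ and $\Box$ defined as usual. It is evaluated on runs at time 0. An environment *satisfies* α if all its runs do. A protocol *realizes* γ in $E$ if all runs following it satisfy γ, and γ is *realizable* in $E$ if such a protocol exists. A fairness condition that is meant to select runs, rather than environments, can be written as an antecedent of γ.

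A *knowledge-based program* consists of a finite set $M$ of *notes* and a finite list of clauses

$$\textbf{if }\varphi_j\textbf{ do }(a_j,m_j),\qquad a_j\in ACT,\ m_j\in M.$$

Each test $\varphi_j$ is a Boolean combination of formulae $K\beta$, and the last test is **true**. Here β is a past formula that may also use atoms $\mathrm{noted}(m)$, meaning that the most recent note was $m$. At each step the first clause whose test holds is executed. Notes do not affect the environment; they play the role of the assertions in [MV98, Section 5.1]. By induction on time, actions and notes are functions of the view, so the program determines the agent's behaviour uniquely in every environment.

We say that γ is *portable under* α if one knowledge-based program realizes γ in every environment that satisfies α.

**Example 1.** A sender may *send* its current message or move on to the *next* one. Let

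$$\alpha=\Box\Diamond(\mathit{delivered}\vee\mathrm{did}(\mathit{next})).$$

Let γ say that *next* is performed infinitely often, and that between any two occurrences some *send* results in delivery. No single protocol works under α, because the sender may observe nothing while delivery takes $k$ consecutive attempts, for any $k$. Consider, however, the program that performs *next* if

$$K\big(\mathrm{did}(\mathit{send})\ \mathcal S\ (\mathrm{did}(\mathit{send})\wedge\mathit{delivered})\big)$$

and performs *send* otherwise. It never moves on too early. If its test failed forever from some time on, König's lemma would give a run violating α. So γ is portable under α, although neither formula mentions knowledge. □

**Theorem 1.** *Let α and γ be single-agent specifications, with knowledge applied only to past formulae. The following are equivalent.*

1. *γ is realizable in every finite environment satisfying α.*
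2. *γ is realizable in every finitely branching environment satisfying α.*
3. *γ is portable under α.*

*Whether they hold is decidable in time fourfold exponential in $|\alpha|+|\gamma|+|Prop|+|ACT|$. If they hold, a program witnessing (3) can be computed. Otherwise, a finite environment refuting (1) can be computed.*

## 3 Summarizing Trees of Unbounded Width

### 3.1 Observers

Fix a set of $n$ *labels*, each having a *priority* in $\{1,\ldots,d\}$. An infinite sequence of labels is *good* if the largest priority occurring infinitely often is even, and *bad* otherwise.

A *forest* consists of finite, possibly empty, levels $T_0,T_1,\ldots$ of labelled nodes. Each node either is a *root* or has a parent in the preceding level. Roots may occur at any level. A *branch* is an infinite sequence of nodes, each the parent of the next. A forest is *good* if all its branches are.

An *observer* is a finite-state machine that processes level $t$ in round $t$. The *record* of a node is a word with one letter for each node on the path from its root to itself. The letter gives that node's label and the state in which the observer began the corresponding round. The observer has a fixed finite list of first-order sentences about words, using the order and the letter predicates. In round $t$ it is told, for each sentence, whether the record of some node of $T_t$ satisfies it. It may also receive an input from a finite set. It then produces an output and changes state. We always include the decisions taken during a round in the new state.

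These questions will become the tests of our program. We use the following results of Schützenberger, McNaughton and Papert, and Kamp; see [DG08].

**Proposition 1.** *A language of nonempty finite words is first-order definable iff it is recognized by a finite aperiodic monoid, iff it is defined by a formula built with Boolean connectives, ⊖ and $\mathcal S$, evaluated at the last position.*

Call a function from nodes to a finite set *definable* if, given the decisions taken so far in the round, each of its values is described by a first-order sentence about the record. An observer can learn which values such a function takes on the current level, since it can ask the questions for all of the finitely many possible decisions at once. In particular, it can learn which labels, and which pairs of parent and child labels, occur in a definable set of nodes.

The values of a definable function at the ancestors of a node are first-order definable in its record, by relativizing to prefixes. Hence an observer can run boundedly many other observers as subroutines, on subforests that are disjoint at the end of each round. It suffices that three things are definable: the subroutine to which a node belongs, whether the node is a root for it, and the state in which that subroutine began the round. The subroutine's questions are then translated by substitution.

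**Lemma 1.** *Suppose that each node is given a position in $\{1,\ldots,m\}$ at the end of its round. Suppose that the position of a root is definable, and that every other node $x$ has position $f_x(i)$, where $i$ is the position of its parent and $x\mapsto f_x$ is definable. If all the maps $f_x$ are monotone, or if all satisfy $f_x(i)\le i$, then position is definable.*

**Proof.** Each of the two classes of maps is a monoid. For a map $f$ in either class, the sequence $i,f(i),f^2(i),\ldots$ is monotone, so $f^m=f^{m+1}$. Both monoids are therefore aperiodic. By Proposition 1, the composite of the maps along a record is first-order definable. ∎

### 3.2 Selecting Predecessors

We first show how to choose predecessors for labels without creating a bad sequence.

An *$(e,k)$-selector* is an observer for forests whose non-root nodes have priority at most $e$. In round $t$ it receives a *demand* $R_t$, a set of at most $k$ labels occurring in $T_t$. For each $q\in R_t$ it must give an *answer*, which is either

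- ⊥, provided that some root in $T_t$ is labelled $q$; or
- a label $p$, provided that some node of $T_t$ labelled $q$ has a parent labelled $p$.

An infinite sequence $q_sq_{s+1}\ldots$ is *selected* if, for all $t\ge s$, we have $q_t\in R_t$ and $q_t$ is the answer for $q_{t+1}$ in round $t+1$. We require that on a good forest every selected sequence is good, whatever the demands. Note that consecutive answers may come from unrelated nodes, so a selected sequence need not label a branch.

**Lemma 2.** *For all $e$ and $k$, one can construct an $(e,k)$-selector.*

**Proof.** We use induction on $e+k$. If $k=0$ there is nothing to answer. If $e=0$ all nodes are roots, and we answer ⊥.

Suppose that $e>0$ is even. Turn every node of priority $e$ into a root, and run an $(e-1,k)$-selector on the resulting forest. Give any legal answer for labels of priority $e$, and repeat the subroutine's answer for the others. After its first term, a selected sequence has priorities at most $e$. Either $e$ occurs infinitely often, or a tail of the sequence is selected by the subroutine. On a good forest it is good in both cases.

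Now suppose that $e$ is odd. The selector partitions the current level into *blocks*, ordered by time of creation. Each block is divided into a *core* and a *fringe*. A child of a core node stays in the core if its priority is below $e$. All other children of the block's nodes belong to the fringe. An $(e-1,k)$-selector runs on the core. An $(e,k-1)$-selector runs on the fringe, whose roots are the priority-$e$ children of core nodes.

To *restart* a block is to put all its nodes into the core and start both subroutines afresh, with empty demands in that round. The core has no roots in later rounds. A round proceeds as follows.

1. Each block is replaced by the children of its nodes. The roots of the new level form a new block, which may be empty.
2. Each demanded label is *owned* by the youngest block in which it occurs. Labels owned by the new block are answered with ⊥.
3. Each other block $B$ is treated in one of three ways.
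   - (a) Some label owned by $B$ occurs in its core. The owned labels occurring in the core are demanded from the core subroutine. The remaining owned labels, at most $k-1$, are demanded from the fringe subroutine. Their answers are passed on, except that ⊥ is replaced by the label of the parent of a fringe root carrying the demanded label.
   - (b) $B$ owns labels, but none of them occurs in its core. Then $B$ *flashes*. Each owned label is answered using the parent of some node of $B$ that carries it, and the core is evicted.
   - (c) $B$ owns no label. Then $B$ is deleted and all its nodes are evicted.
4. If $B$ flashed or was deleted, its evicted nodes join the oldest undeleted block younger than $B$, and that block is restarted. The new block and the blocks that flashed are also restarted.

At most $k+1$ blocks remain. Order the cores and fringes from the youngest block to the oldest, with each core just before its fringe. For a given label of the child, step 1 acts monotonically on these positions. Step 4 assigns consecutive intervals of positions to the remaining blocks, and either collapses an interval or leaves it unchanged. So it too is monotone. By Lemma 1, the procedure can be carried out by an observer.

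Assume that the forest is good. We claim that each block is restarted only finitely often, and argue by induction on its time of creation. There are finitely many blocks older than $B$, and each flashes finitely often and is deleted at most once. So from some time on, $B$ receives no evicted nodes and is restarted only by its own flashes. Suppose that it then flashes at times $t_1<t_2<\cdots$. After the flash at $t_{i+1}$ the block is nonempty. Each of its nodes descends from a node present after the flash at $t_i$, along a path that meets priority $e$ after $t_i$. König's lemma gives a branch on which $e$ occurs infinitely often. This branch is bad, a contradiction.

Next, at the end of a round, the owner of a demanded label $q$ is still at least as young as every block containing $q$. For if a node labelled $q$ is evicted from $B$, then $B$ does not own $q$. The owner is thus younger than $B$ and undeleted, so it is at least as young as the block that the node joins.

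Let $(q_t)$ be a selected sequence. The label $q_t$ occurs, at the end of round $t$, in the block that owns $q_{t+1}$. By the preceding paragraph, the owner of $q_{t+1}$ is the owner of $q_t$ or an older block. Hence the owner is eventually a fixed block $B$. By the claim, $B$ is eventually never restarted, and so is always in case (a).

At these late times, suppose that $q_{t+1}$ is demanded from the core, or is demanded from the fringe and answered there with ⊥. Then $q_t$ labels a core node, so it was demanded from the core. Consequently, either all late terms are demanded from the core, or eventually all are demanded from the fringe and none is answered with ⊥. A tail of the sequence is therefore selected by one of the subroutines. That subroutine runs on a good forest, so the sequence is good. ∎

### 3.3 Preserving Reachability

Selectors avoid creating bad sequences, but they may lose branches that we need to keep. The next step preserves what is reachable from *each* of the infinitely many roots.

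A *layered graph* has layers $0,1,\ldots$ of labelled vertices, and edges from each layer to the next. Its *width* is the largest size of a layer. It *follows* a forest $T$ if every label in layer $t$ occurs in $T_t$, and for every edge into layer $t$ from a vertex labelled $p$ to one labelled $q$, some node of $T_t$ labelled $q$ has a parent labelled $p$.

**Lemma 3.** *One can construct an observer that outputs, one layer per round, a graph $D$ of width at most $n(2n+1)^{n+1}$ that follows its input forest $T$. For each label $p$ of a root in $T_s$, it designates an* entry *vertex labelled $p$ in layer $s$. Moreover:*

1. *If a root in $T_s$ labelled $p$ has a descendant in $T_t$ labelled $q$, then $D$ has a path from the entry for $p$ in layer $s$ to a vertex labelled $q$ in layer $t$.*
2. *If $T$ is good, then every infinite path of $D$ is good.*

**Proof.** The observer maintains a tree of *groups*. Groups are linearly ordered by creation, and each is younger than its parent. Each group $g$ has a set $B_g$ of nodes, and these sets partition the current level. The top group always has the empty set. Every other group runs a $(d,n)$-selector on its nodes.

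Let $Z_g$ be the set of labels occurring in $B_g$ or in the set of an ancestor of $g$. Let $R_g=Z_g\setminus Z_f$, where $f$ is the parent of $g$; for the top group, let $R_g=\emptyset$. Call $g$ *idle* if $R_g=\emptyset$. The vertices of the current layer are the pairs $(g,q)$ with $q\in Z_g$, labelled by $q$. The *provider* of $(g,q)$ is the unique group $f$, equal to $g$ or an ancestor of it, with $q\in R_f$. A round proceeds as follows.

1. Replace each $B_g$ by the children of its nodes, recompute the sets $Z_g$ and $R_g$, and demand $R_g$ from the selector of $g$. For each new vertex $(g,q)$, let $p$ be its provider's answer for $q$. This is not ⊥, since a selector has roots only in the round in which it is started. So $p$ belonged to the previous $Z_g$. Draw an edge from $(g,p)$ to $(g,q)$.
2. For each label $p$ of a root of the new level, create a child $g$ of the top group, containing the roots labelled $p$. Start its selector with an empty demand, and designate $(g,p)$ as the entry.
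3. Apply the following rules for as long as possible.
   - (a) If two siblings have the same set $Z$, make the younger a child of the older.
   - (b) If $g$ and its parent $f$ are both idle, merge $g$ into $f$. That is, add $B_g$ to $B_f$, make the children of $g$ children of $f$, identify each vertex $(g,q)$ with $(f,q)$, delete $g$, and restart the selector of $f$, if it has one.

Neither rule changes any set $Z$, and both keep parents older than their children. In rule (b) we have $Z_g=Z_f$; if $f$ is the top group, then $B_g$ is empty. Step 3 terminates, because (b) reduces the number of groups, while (a) preserves that number and increases the sum of the depths.

After step 3, a path from the top group contains at most $n$ non-idle groups and no two consecutive idle ones. The depth is thus at most $2n$. Since siblings have different sets $Z$, a group is determined by the chain of these sets along its path. Such a chain is determined by its length and by the place, if any, where each label first appears. So there are at most $(2n+1)^{n+1}$ groups. Number them from oldest to youngest. The number of a node's group is obtained from that of its parent's group by a map with $f(i)\le i$, determined by the decisions of the round. By Lemma 1, an observer can carry out the procedure.

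For (1), fix a root, and let $g$ be the group in which it was placed, or the group into which that one has since been merged. We claim that all current descendants of the root lie in $B_g$, and that every vertex $(g,q)$ is reachable from the root's entry. This holds when the group is created. Step 1 preserves it, because each $(g,q)$ receives an edge from some $(g,p)$. Step 3 preserves it, because the sets $Z$ do not change and merged groups have equal sets $Z$. The claim implies (1).

For (2), let $(g_t,q_t)$ be an infinite path. The group $g_t$ changes only by merging into an older group, so it is eventually a fixed group $g$. Only finitely many groups are older than $g$, so from some time on none of them is deleted. After that time the list of ancestors of $g$ changes only by rule (a), which lengthens it. Hence this list is eventually fixed.

Let $f_t$ be the provider of $(g,q_t)$ at these late times. The label $q_t$ occurs in $B_{f_{t+1}}$ at the end of round $t$. Thus $f_t$ is $f_{t+1}$ or an ancestor of it, and the provider is eventually a fixed group $f$. From then on $f$ is never idle, so it receives no nodes and its selector is never restarted. A tail of $(q_t)$ is selected by this selector, which runs on a subforest of $T$. If $T$ is good, so is the path. ∎

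### 3.4 Preserving a Violation

Now let the labels form a set $Q$ with two priority functions $c_\alpha,c_\gamma:Q\to\{1,\ldots,d\}$. We speak accordingly of α-good and γ-bad sequences. Put

$$n=|Q|(d+1)^2,\qquad N=(d^2+1)\,n\,(2n+1)^{n+1}.$$

**Theorem 2.** *One can construct an observer that, on a forest $T$ with all its roots in $T_0$, outputs a graph $G$ of width at most $N$ that follows $T$ and has these properties.*

1. *Layer $t$ contains exactly the labels of $T_t$, and every vertex is reachable from layer 0.*
2. *If all branches of $T$ are α-good, so are all infinite paths of $G$.*
3. *If some branch of $T$ is α-good and γ-bad, then some infinite path of $G$ is γ-bad.*

**Proof.** Define a forest $T'$ whose level $t$ consists of the pairs $(s,x)$ with $s\le t$ and $x\in T_t$. Such a pair is a root if $s=t$. Otherwise its parent is $(s,y)$, where $y$ is the parent of $x$. Its label is $(q,i,j)$, where $q$ is the label of $x$, and $i$ and $j$ are the maxima of $c_\alpha$ and $c_\gamma$ at levels $s+1,\ldots,t$ of the path to $x$. For roots, $i=j=0$. The label $(q,i,j)$ has priority $c_\alpha(q)$.

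Questions about $T'$ become questions about $T$ by existentially quantifying the position $s$. So our observer can run that of Lemma 3 on $T'$, obtaining a graph $D$.

Take one *initial* copy of $D$, and a copy $D_{ij}$ for each even $i$ and odd $j$ in $\{1,\ldots,d\}$. For each edge $x\to y$ of $D$, with $y$ labelled $(q,i,j)$, let $z$ be the entry for $(q,0,0)$ in the layer of $y$. Add the following *jump* edges:

- from $x$ in the initial copy to $z$ in every other copy;
- from $x$ in $D_{ij}$ to $z$ in $D_{ij}$, if that copy exists.

Let $G$ consist of the vertices reachable from the entries in layer 0 of the initial copy, with labels projected to $Q$. It follows $T$ and has width at most $N$. Property (1) holds by Lemma 3(1).

A path with finitely many jumps eventually stays in one copy of $D$, so Lemma 3(2) applies to it. A path with infinitely many jumps eventually stays in some $D_{ij}$. Because $D$ follows $T'$, the last two components of its labels accumulate the maxima of the priorities seen since the preceding jump. So each segment between jumps has maxima exactly $i$ and $j$, and the path is α-good and γ-bad. This proves (2).

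For (3), let $i$ and $j$ be the largest recurring priorities on the given branch. Choose times $0<t_1<t_2<\cdots$ such that the branch has maxima $i$ and $j$ on each interval $(t_k,t_{k+1}]$. Lemma 3(1) gives a path of $D$ for $[0,t_1]$ and for each $[t_k,t_{k+1}]$. Replacing the last edge of each by a jump joins them into a path of $G$ with infinitely many jumps. ∎

## 4 A Characterization of Portability

### 4.1 Types and Viable Sets

Let Φ consist of $Prop$, the atoms $\mathrm{did}(a)$, and all subformulae of α and γ that are past formulae. Regard the formulae $K\beta\in\Phi$ as additional atoms, and let a *letter* be a truth assignment to all the atoms. Then α, γ and the members of Φ are ordinary temporal formulae over letters.

Fix a complete deterministic automaton over letters, and let $Q$ be the set of states it reaches on nonempty words. We call it *adequate* if

- the state reached on a word determines the truth values of all members of Φ at the last position; and
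- there are priority functions $c_\alpha,c_\gamma$ such that an infinite word satisfies α iff its sequence of states is α-good, and likewise for γ.

Adequate automata are constructed in Section 5. The elements of $Q$ are called *types*. The type of a history is the state reached on the letters that are true along it. Let $Q_0$ be the set of types reached on one letter in which every $\mathrm{did}(a)$ is false. Write $p\to_a q$ if $q$ is the successor of $p$ on a letter in which $\mathrm{did}(a)$ is the only true action atom.

A nonempty set $X\subseteq Q$ is *coherent* if, for each $K\beta\in\Phi$ and $q\in X$, the formula $K\beta$ is true in $q$ iff β is true in all members of $X$. A *typed environment* is an environment with a map $\theta:S\to Q$ such that

- $\pi(s)$ agrees with $\theta(s)$;
- $\theta(s)\to_a\theta(s')$ whenever $s'\in\tau(s,a)$;
- at each view, the types of the possible states form a coherent set.

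If $\theta(I)\subseteq Q_0$, then θ gives the true type of every history, through its last state. This follows by induction on time and, at each time, on subformulae. The first two conditions handle the atoms and the temporal operators, and coherence handles $K$.

A set $X$ is *viable* if there is a typed environment in which the initial states share one observation, $\theta(I)=X$, and all runs are α-good. We call this environment a *witness* for $X$. If $E$ satisfies α, then the types of the histories with any given view form a viable set. A witness has these histories as its initial states and their extensions as its other states.

We use the following combination of results on determinization and games [BL69, Saf88, Pit07, EJ88].

**Proposition 2.** *Consider a game of perfect information on a finite arena of size $w$. Suppose that one player's objective is $L_1\setminus L_2$, where $L_1$ and $L_2$ are given by nondeterministic Büchi automata with at most $m$ states. Then one of the players has a finite-memory winning strategy. The winner and such a strategy can be computed in time $(2w)^{m^{O(1)}}$.*

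In the games below, a Büchi automaton checks that a layered graph has a bad infinite path by guessing the path and its largest recurring priority.

**Lemma 4.** *Viability is decidable in time exponential in $|Q|+d$. For each viable set, a finite witness can be computed.*

**Proof.** Let $X$ be coherent. Consider a game in which Builder constructs a graph with layers $X_t\times\{\mathrm{hi},\mathrm{lo}\}$, starting from $X_0=X$. In each round Challenger names an action $a$ and a vertex of the current layer. Builder supplies a coherent set $X_{t+1}$ and edges respecting $\to_a$. Every new vertex must have a predecessor, and the named vertex must have a successor. Builder wins if he can always move and all infinite paths are α-good. By Proposition 2, it suffices to show that a finite-memory winning strategy yields a finite witness, and that any witness yields a winning strategy.

Take a finite-memory winning strategy whose memory records the current layer and the last challenge. The states of the witness are the pairs $(m,x)$ of a memory state and a vertex of its layer, and the observation is $m$. The initial states are those with the initial memory. On action $a$, the environment chooses a vertex $y$ of the layer, computes Builder's reply to $(a,y)$, and moves along an edge leaving $x$. Choosing $y=x$ shows that a successor exists. A view determines a finite play, and all vertices of its last layer are possible. Runs are infinite paths in plays won by Builder. So this is a finite witness.

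Conversely, take any witness, restricted to its reachable states. We use ordinal signatures in the manner of [SE89]. For odd $c$, write $s\succ_c s'$ if there is a nonempty path from $s$ to $s'$ whose largest α-priority, omitting its last state, is $c$. This relation is well founded, since all runs are good. Let $\mu_c(s)$ be the rank of $s$. For a transition from $s$ to $s'$, we have $\mu_c(s)\ge\mu_c(s')$ whenever $c$ is at least the priority of $s$, and the inequality is strict when $c$ equals that priority. Let $\mu(s)$ list these ranks in order of decreasing $c$, and compare such lists lexicographically.

Among the finitely many states of type $q$ possible at a view $v$, choose $\mathrm{hi}(v,q)$ with the greatest μ and $\mathrm{lo}(v,q)$ with the least. Builder maintains a view $v$ and plays its set of types. When challenged with $a$ and a vertex of type $p$, he extends $v$ to $v'$ by $a$ and the observation of some $a$-successor of $\mathrm{lo}(v,p)$. For types $r$ at $v$ and $q$ at $v'$, he draws

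- $(r,\mathrm{hi})\to(q,\mathrm{hi})$ if $\mathrm{hi}(v',q)$ is an $a$-successor of a state of type $r$ possible at $v$;
- $(r,\mathrm{hi})\to(q,\mathrm{lo})$ if $r\to_a q$;
- $(r,\mathrm{lo})\to(q,\mathrm{lo})$ if $\mathrm{lo}(v,r)$ has an $a$-successor of type $q$ possible at $v'$.

This move is legal. An infinite path eventually uses only hi vertices or only lo vertices. Suppose that its largest recurring priority $c$ is odd. Consider the signatures of the corresponding chosen states, truncated to indices at least $c$. By the choice of maxima and minima, they are eventually nonincreasing, and they decrease at each occurrence of $c$. This is impossible, so Builder wins. ∎

### 4.2 The Game

Let $N$ be as in Theorem 2. In the *portability game*, Adversary constructs a layered graph of width at most $N$, labelled by types. He begins with a layer whose types form a viable subset of $Q_0$. In each round Agent names an action $a$. Adversary then adds a layer whose types form a viable set, together with edges respecting $\to_a$, so that every new vertex has a predecessor. Adversary wins if he can always move, all infinite paths are α-good, and some infinite path is γ-bad. Otherwise Agent wins.

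Call the automaton *past-definable* if, for each type, the nonempty words leading to it are defined by a formula over letters built with Boolean connectives, ⊖ and $\mathcal S$.

**Theorem 3.** *Fix an adequate automaton.*

1. *If Adversary wins the portability game, one can compute a finite environment that satisfies α and in which γ is not realizable.*
2. *If Agent wins, then γ is realizable in every environment satisfying α. If the automaton is also past-definable, one can compute a knowledge-based program that realizes γ in all these environments.*

**Proof.** For (1), take a finite-memory winning strategy for Adversary whose memory records the current layer. By Lemma 4, take disjoint finite witnesses $W_X$ for all viable sets $X$.

The environment contains these witnesses, together with *main* states $(m,x)$, where $m$ is a memory state and $x$ is a vertex of its layer. All main states have the same observation, which occurs in no witness. The initial states are the main states with the initial memory. On action $a$, the state $(m,x)$ has two kinds of successors:

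- the main states reached along the edges leaving $x$ in Adversary's reply to $a$;
- the $a$-successors of those initial states of $W_X$ that have the type of $x$, where $X$ is the set of types in the layer of $m$.

There is always a successor of the second kind. Propositions are interpreted according to types.

A view containing only main observations determines a finite play, and all vertices of its last layer are possible. For a view that leaves the main states at a layer with type set $X$, the possible states are those of the corresponding view of $W_X$. So the environment is typed, and its initial types lie in $Q_0$. Every run either traces a path in a play won by Adversary or eventually stays in a witness. Hence the environment satisfies α.

Given any protocol, let Agent play the actions that it assigns to the views containing only main observations. The resulting graph has a γ-bad infinite path, which can be extended back to layer 0. This path gives a run that follows the protocol and violates γ.

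For (2), take a finite-memory winning strategy for Agent, and let $E$ satisfy α. Along a run $r$, let $T_t$ be the set of histories that have the same view as $r$ at time $t$. Label them by their types and take prefixes as parents. The levels are finite, all roots lie in $T_0$, and the view at time $t$ determines the forest up to level $t$. Our protocol runs the observer of Theorem 2 on this forest. It presents the resulting layers to the strategy as Adversary's moves, and performs the action that the strategy returns.

Suppose that $r$ follows this protocol. Each level has a viable set of types, so the moves presented are legal, by Theorem 2(1) and the fact that the graph follows $T$. Every branch of $T$ is a run of $E$, and so is α-good. By Theorem 2(2), all infinite paths of the graph are α-good. Since Agent wins, none is γ-bad. By Theorem 2(3), no branch of $T$ is γ-bad. As $r$ is itself a branch, it satisfies γ.

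It remains to express this protocol as a program that does not depend on $E$. Let the notes be the pairs consisting of a state of the observer and a memory state of the strategy. The record of a history is then given by its types and notes. If the automaton is past-definable, Proposition 1 turns each sentence of the observer into a past formula β, and the corresponding question is the test $\hat K\beta$. The current state is identified by $K\,\mathrm{noted}(m)$, or at time 0 by $K\neg\ominus\mathbf{true}$. The program has one clause for each state and each combination of answers. ∎

## 5 An Algorithm for Portability

We need two adequate automata: a small one for the decision procedure and a past-definable one for the program. Let $\ell=|\alpha|+|\gamma|+|Prop|+|ACT|$.

Temporal formulae with past operators translate into Büchi automata of exponential size [LPZ85]. A Büchi automaton with $m$ states has an equivalent deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities [Pit07]. Take the product of such automata for α and γ with the automaton that records the truth values of Φ. This is adequate, with $|Q|\le 2^{2^{O(\ell)}}$ and $d\le 2^{O(\ell)}$.

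For the second automaton we use a normal form. Every temporal formula is effectively equivalent, at time 0, to a Boolean combination of formulae $\Box\Diamond\beta_i$, where the $\beta_i$ use only past operators [LPZ85]. Put α and γ in this form. Let the state record the truth values of Φ and of all subformulae of the $\beta_i$. Let it also record the list of the $\beta_i$ in order of their latest occurrence before the current position, most recent first, with ties broken by index. This is the latest appearance record [Tho97], and it is definable with ⊖ and $\mathcal S$.

Let $h$ be the last place in the list whose formula holds now, or 0 if there is none. Set $c_\alpha=2h+2$ if the normal form of α is true when exactly the first $h$ formulae recur, and $c_\alpha=2h+1$ otherwise. Define $c_\gamma$ in the same way. The recurring formulae eventually form an initial segment of the list, whose length is the largest recurring value of $h$. So this automaton is adequate and past-definable.

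**Proof of Theorem 1.** Clearly (3) implies (2), and (2) implies (1). Assume (1), and consider the portability game for the past-definable automaton. By Theorem 3(1), Adversary does not win. By Proposition 2, Agent wins, and Theorem 3(2) gives (3). The same theorem supplies the program or the refuting environment.

By Theorem 3, Agent wins the game for the small automaton iff (1) holds. For this automaton $N$ is triply exponential in ℓ. We compute the viable sets by Lemma 4. The arena has size $2^{N^{O(1)}}$, and the two Büchi automata that search for bad paths have $N^{O(1)}$ states. By Proposition 2, the game is solved in time $2^{N^{O(1)}}$, which is fourfold exponential in ℓ. ∎

The problem is at least 2EXPTIME-hard. Let γ be free of knowledge operators and let $\alpha=\Box\bigwedge_p(Kp\vee K\neg p)$. A winning strategy for γ with complete information can be followed in every environment satisfying α. Conversely, the environment that allows and reveals every valuation satisfies α. So portability under α is ordinary realizability for linear temporal logic, which is 2EXPTIME-complete [PR89, Ros92].

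## 6 Discussion

### 6.1 Fixed Environments

For our specification language, the realizability problem of [MV98] is a special case of portability.

**Proposition 3.** *From a finite environment $E$ and a specification γ one can compute $\alpha_E$, using additional propositions, such that γ is realizable in $E$ iff it is portable under $\alpha_E$.*

**Proof.** Add a proposition naming each state of $E$. Let Φ be the set of past formulae occurring in γ. For $Y\subseteq\Phi$, let $\chi_{s,Y}$ say that the state is $s$ and exactly the members of $Y$ hold. Let $\alpha_E$ say that the named states form a correctly labelled run of $E$, that the agent always knows the current $E$-observation, and that:

- at time 0, $\hat Ks$ holds for each initial state $s$ with the current $E$-observation;
- whenever $\mathrm{did}(a)\wedge\ominus\hat K\chi_{s,Y}$ holds, so does $\hat K(s'\wedge\ominus\chi_{s,Y})$, for each $s'\in\tau(s,a)$ with the current $E$-observation.

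Then $E$ satisfies $\alpha_E$, which gives one direction.

For the other, let $E'$ satisfy $\alpha_E$. Each history of $E'$ projects to one of $E$, and its view determines the view of the projection. We claim that the two histories agree on Φ and on all formulae $\hat K\chi_{s,Y}$. Argue by induction on time. The listed conditions ensure that the same initial states, or at later times the same triples $(s,Y,s')$, are possible in both environments. These data determine the new truth values, by induction on subformulae. So a protocol realizing γ in $E$ lifts to $E'$, and Theorem 1 applies. ∎

### 6.2 Common Knowledge and Simultaneous Actions

Suppose that several agents, each with its own observation function, must choose the same action at every step. Call a joint protocol with this property *coordinated*. Read $K$ as common knowledge among the agents, in both specifications and programs. In a fixed finite environment, even model checking such specifications is undecidable [MS99]. The environment-independent problem behaves better.

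**Corollary 1.** *With $K$ read as common knowledge and still applied only to past formulae, Theorem 1 holds for coordinated joint protocols of any number of agents. All agents run the same program.*

**Proof.** Call two histories equivalent if they are connected by a chain of histories in which consecutive ones have the same view for some agent. Equivalent histories have the same actions and equivalent prefixes. By induction on time, if one follows a coordinated protocol, so does the other.

Form the single-agent environment whose states are the histories and whose observations are their equivalence classes. It is finitely branching, and knowledge in it is common knowledge in the original. Each agent's view determines the class, so all agents can execute a single-agent program for this environment, and they act identically. Conversely, a finite single-agent counterexample becomes a counterexample for the group when all agents are given its observation function. ∎

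Here it matters that Theorem 1 covers infinite environments, since the constructed environment is infinite even when the original is finite.

### 6.3 Knowledge of the Future

Now allow all operators to be nested freely in γ. As in [MV98], $K$ ranges over the points with the same view on runs that follow the protocol. Programs still have the tests defined in Section 2.

The equivalence in Theorem 1 then fails. With actions 0 and 1, the formula

$$(K\bigcirc p)\leftrightarrow\bigcirc\bigcirc\,\mathrm{did}(1)$$

is realizable in every environment: fix the first action, and choose the second according to the value of $K\bigcirc p$ at time 0. But consider an environment in which $p$ always holds, and another that adds an observably different successor of the initial state at which $p$ is false. On their common run they agree on all past formulae, yet they require different second actions.

Decidability fails as well. The reduction below uses a universally chosen word to force a closure property of a set of words, an idea also used for hyperproperties [FH16].

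**Theorem 4.** *If knowledge may be applied to formulae about the future, it is undecidable whether a single-agent formula is realizable in every environment. The same holds for realizability in every finite environment.*

**Proof.** Let $\mathcal M$ be a deterministic Turing machine with a one-way tape that, on empty input, either halts or visits infinitely many cells. Halting is undecidable for such machines. Write configurations on $n$ cells as words in $\Sigma^n$. Say that a pair $(u,w)$ of such words *refutes* $F\subseteq\Sigma^n$ if

- $w$ is the initial configuration and $w\notin F$; or
- $u\in F$, the successor of $u$ is $w$, and $w\notin F$; or
- $u\in F$ and the head in $u$ is on the last cell.

If $\mathcal M$ does not halt, every $F$ is refuted by some pair. If it halts using fewer than $n$ cells, no pair refutes the set of configurations in its computation.

Let $ACT=\Sigma\times\Sigma$. Use propositions *side* and *end*, and further propositions whose valuations encode a letter of Σ. Let $x_b$ say that this letter is $b$. Write ⊟ for "at all times so far", and put

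$$\sigma=K\,\mathit{end}\ \wedge\ \boxminus K\neg\mathit{side}\ \wedge\ \ominus\boxminus\hat K\bigcirc K\,\mathit{side},$$

$$\lambda_a=K\bigcirc\big(K\,\mathit{side}\to\bigcirc\mathrm{did}(a)\big).$$

Whether σ holds depends only on the current view. Suppose that it holds at a view $v$ at time $n$. Let $F_v\subseteq\Sigma^n$ be the set of words spelled at times $0,\ldots,n-1$ by the histories with view $v$. If exactly one $\lambda_a$ holds at each of these times, the corresponding actions spell a pair $(u,w)$. The condition $u\in F_v$ is expressed by

$$\hat K\ominus\boxminus\bigvee_{b,b'}\big(\lambda_{(b,b')}\wedge x_b\big),$$

and similarly for $w$. The other conditions in the definition of refutation are first-order properties of $(u,w)$. So by Proposition 1 there is a formula ρ saying that $(u,w)$ refutes $F_v$. Let

$$\gamma=\hat K\Diamond\sigma\to\hat K\Diamond(\sigma\wedge\rho).$$

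Suppose that $\mathcal M$ does not halt, and take any environment. We define a protocol separately for each initial observation. If no view beginning with it satisfies σ, any choice will do. Otherwise fix such a view $v$, at time $n$, and a pair $(u,w)$ refuting $F_v$. Along $v$, play the actions recorded in $v$. At each view of time $t+1\le n$ that satisfies $K\,\mathit{side}$, play $(u_t,w_t)$. These instructions do not conflict, since the prefixes of $v$ satisfy $K\neg\mathit{side}$. They make $\sigma\wedge\rho$ true at $v$, so γ is realized.

Suppose that $\mathcal M$ halts, and let $F\subseteq\Sigma^n$ be a nonempty set that no pair refutes. Consider the finite environment that ignores the agent's actions, secretly picks a word of $F$, spells it, and enters an absorbing state satisfying *end* at time $n$. From each time before $n$, it may instead move to an absorbing state satisfying *side*. The agent observes only *side*. Under any protocol, σ holds exactly at time $n$ on the runs that avoid *side*. The actions chosen on entering the side state spell some pair, which does not refute $F$. So γ is not realizable. ∎

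## 7 Conclusion

For one agent in finitely branching environments, with knowledge applied to the present and the past, a guarantee that can be met separately in each finite environment satisfying an assumption can be met in all of them by one knowledge-based program. That program can be computed from the two formulae.

We have not determined the exact complexity, which lies between doubly and fourfold exponential time. One exponential in the upper bound comes from the number of groups in Lemma 3, and we do not know whether it is needed. We also give no elementary bound on the size of the program, because its tests are obtained through translations between logics and automata.

Theorem 4 leaves open whether the existence of a program with past tests is decidable when the guarantee speaks of knowledge of the future. We have not treated the branching-time operators of [MV98].

Finally, for agents that act independently the problem is undecidable in general. Under the assumption that each of two agents always knows its own input, realizability in all environments is the undecidable problem of Pnueli and Rosner [PR90]. It would be interesting to find assumptions on what agents know about one another, beyond the coordinated case of Section 6.2, under which their knowledge-based programs can be synthesized.
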